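# Performance–Efficiency Limits of Rotary Attention: Sharp Bounds on Head-Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Without positional rotations, an attention head with low-rank query and key matrices can be replaced by a head of small dimension. Yu et al. recently proposed an extension of this principle to rotary positional embeddings (RoPE). We determine how far the extension can go, for every singular-value profile. (i) We prove a lower bound on the head dimension needed to preserve all attention logits, even when the reduced head has unbounded weights and freely chosen frequencies. (ii) For contexts that are at least polynomially long, we match this bound up to absolute constants in dimension and accuracy, using only frequencies of the original head. In particular, for normalized matrices of rank $r$, accuracy $\varepsilon$ and context length $L$, the optimal dimension is $\Theta(r\varepsilon^{-2}\log L)$, although the rank-$r$ truncation error is zero. Projecting after the rotation needs only $\mathcal O(\varepsilon^{-2}(r+\log L))$ dimensions, so the product of rank and log-length is the cost of keeping the rotary form.

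## 1 Introduction

The head dimension of a Transformer determines the size of its query and key projections and the cost of each attention score. Yu et al. [1] study how far it can be reduced when a small *student* head replaces a trained *teacher*. With additive positional biases, a truncated SVD of $W_Q^\top W_K$ gives such a student. For RoPE [2], they truncate $W_Q$ and $W_K$ separately to rank $r$. Their Proposition E.3 shows that, at every relative position, the interaction matrix changes by at most
$$\|W_Q\|\,\sigma_{r+1}(W_K)+\sigma_{r+1}(W_Q)\,\|W_K\|. \tag{1}$$

Inequality (1) is correct, but the truncated head still rotates in its original dimension. It is well known that rotations prevent low-rank factors from being merged [3, 4]. That observation concerns one construction. It leaves open whether another small head, possibly with new frequencies, approximates the teacher.

We therefore consider two problems. (i) Given the singular values of $W_Q$ and $W_K$, how many dimensions must a student retain? (ii) Can this number be attained with the teacher's own frequencies?

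The contributions are the following.

- We prove a lower bound for every pair of singular-value profiles (Theorem 3.1). It holds even if the student's rotation is replaced by an arbitrary matrix.
- We prove a matching upper bound (Theorem 4.1). Together, the two theorems give the optimal head-dimension counterpart of (1).
- We show that rotary students can need more dimensions than projections applied after rotation, by a factor of order $\min\{r,\log L\}$ (Corollary 4.2 and Proposition 4.3). Thus the lower bound exceeds what any argument using only the rank of the logit matrix can prove.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $e(x)=\exp(2\pi\mathrm ix)$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the spectral (or Euclidean) and Frobenius norms. On a finite group, $\mathbb E$ and $\|\cdot\|_2$ refer to the uniform probability measure. The letters $c,C$ denote positive absolute constants that may change between occurrences.

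## 2 Preliminaries

**Rotary head.** A head of even dimension $d_H$ consists of $W_Q,W_K\in\mathbb R^{d_H\times D}$ and a block-diagonal matrix $R$ of planar rotations $R_k$. Their angles $\theta_k$ are the frequencies of the head. The logit between query position $l$ and key position $j\le l$ is $x_l^\top B(l-j)x_j$, where
$$B(\tau)=W_Q^\top R^\tau W_K .$$

**Teacher class.** Fix nonnegative, nonincreasing sequences $\alpha,\beta\in\mathbb R^D$. The class $\mathcal T(\alpha,\beta)$ contains all rotary heads, of any dimension and frequencies, with $\sigma_i(W_Q)\le\alpha_i$ and $\sigma_i(W_K)\le\beta_i$ for every $i$.

**Students and error.** A *linear student* of dimension $m$ is $\hat B(\tau)=\hat W_Q^\top\hat R^\tau\hat W_K$, where $\hat W_Q,\hat W_K\in\mathbb R^{m\times D}$ and $\hat R\in\mathbb R^{m\times m}$ are arbitrary. Rotary students are a special case. For a context length $L\ge2$, we use the error measure of (1):
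$$\mathcal E_L=\max_{0\le\tau<L}\|B(\tau)-\hat B(\tau)\|.$$

**Spectral budgets.** We assume $0<\varepsilon<\alpha_1\beta_1$, since the zero student already has error at most $\alpha_1\beta_1$. With $\psi(t)=t^2\,\mathbb I_{\{t>1\}}$, define
$$N_0=\sum_i\Big[\psi\Big(\frac{\alpha_1\beta_i}{\varepsilon}\Big)+\psi\Big(\frac{\alpha_i\beta_1}{\varepsilon}\Big)\Big],\qquad N_1=\sum_i\psi\Big(\frac{\alpha_i\beta_i}{\varepsilon}\Big).$$
Then $1<N_1\le N_0/2$.

## 3 Bounding the Head Dimension from Below

This section addresses problem (i).

### 3.1 A Lower Bound for Every Spectrum

**Theorem 3.1.** *If $L\ge CN_0$, there is a teacher in $\mathcal T(\alpha,\beta)$ for which every linear student with $\mathcal E_L\le\varepsilon/256$ has dimension*
$$m\ge c\big(N_0+N_1\log(L/N_1)\big).$$

The proof is in Appendix C. Its main ideas are as follows.

1. A teacher that pairs one query direction with many key directions, each at its own lag, gives the term $N_0$.
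2. For one singular direction, we construct a periodic logit function that has no short Fourier approximation.
3. For a periodic teacher, the eigenvalues of any student can be replaced by at most $2m$ Fourier frequencies. The same frequencies serve all entries of $B$.
4. We place different singular directions in disjoint cosets of frequencies. Their costs then add, which gives the second term.

Estimate (1) spends one unit of rank on each direction with $\alpha_1\beta_i>\varepsilon$ or $\alpha_i\beta_1>\varepsilon$. In head dimension, such a direction costs the square of its size relative to $\varepsilon$. Directions with $\alpha_i\beta_i>\varepsilon$ also have a cost that grows with the context.

**Remark 3.2 (Attention weights).** For tokens in the unit ball, $\mathcal E_L\le\varepsilon$ preserves all attention weights within a factor $e^{\pm2\varepsilon}$.

Conversely, suppose that a student, possibly with an additive positional bias, preserves them within $e^{\pm\eta}$ on all inputs of length $L+2$. Put $x$ at the last position, $\pm y$ at lag $\tau\in[L]$, and zeros elsewhere. Compare the weight of that key with the weight of the first position. The two signs eliminate the bias and give $\|B(\tau)-\hat B(\tau)\|\le2\eta$. Replacing $W_K$ by $R^{-1}W_K$ shifts our teachers to these lags. Hence Theorem 3.1 also applies to the relative error of attention weights.

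### 3.2 Examples with Standard Frequencies

**Example I: Geometric schedules.** Fix a base $b\ge2$ and let $\theta_k=b^{-2k/d_H}$. As $d_H\to\infty$, the angles $13\theta_k$ become dense modulo $2\pi$. Any teacher $B$ can therefore be reproduced, to any accuracy on a finite range, as $\tau\mapsto B'(13\tau)$. Here $B'$ uses this schedule and has the same singular values. A student for $B'$ gives a student for $B$ with matrix $\hat R^{13}$. After changing constants, Theorem 3.1 thus holds for geometric schedules of sufficiently large dimension.

**Example II: LLaMA-3 frequencies.** Take $d_H=128$ and $b=500000$, as in [6]. The teacher
$$B(\tau)=\frac1{64}\sum_{k=0}^{63}\cos(\theta_k\tau)$$
has projections of rank one and norm one, so (1) vanishes at $r=1$. Nevertheless, over all lags $\tau\ge0$, the best rotary student of even dimension $m\le128$ has error exactly $1-m/128$ (Appendix C.3). In this limit the error decreases linearly in the head dimension, with no saturation.

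## 4 Reducing the Head Dimension at the Optimal Rate

We next address problem (ii). The proofs are in Appendix D.

### 4.1 Frequency Selection and the Optimal Dimension

**Theorem 4.1.** *Every teacher in $\mathcal T(\alpha,\beta)$ has a rotary student with $\mathcal E_L\le5\varepsilon$ and*
$$m\le C\big(N_0+N_1\log(N_0L)\big).$$
*The student uses only frequencies of the teacher.*

For $L\ge CN_0^2$, the bounds in both theorems have order
$$N_0+N_1\log L. \tag{2}$$

The student is obtained by discarding three small blocks of $B$ in the singular bases, and then selecting and reweighting frequency pairs. The main difficulty is to keep every logarithmic factor off the larger budget $N_0$.

**Corollary 4.2 (Low-rank heads).** *Let $0<\varepsilon<1/256$ and $L\ge C(r/\varepsilon^2)^2$. Consider all teachers whose projections have rank at most $r$ and norm at most one. The least student dimension that guarantees $\mathcal E_L\le\varepsilon$ is $\Theta(r\varepsilon^{-2}\log L)$, for both rotary and linear students.*

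This follows by applying the two theorems at levels $256\varepsilon$ and $\varepsilon/5$.

Other profiles follow by evaluating (2). The table gives worst-case orders for small $\varepsilon$ and sufficiently large $D$ and $L$. In the last row, constants depend on $s$. The second column uses $\sigma_{2i-1}(W_Q^\top W_K)\le\alpha_i\beta_i$ and diagonal examples.

| $\alpha_i=\beta_i$ | Dimension without RoPE | Rank given by (1) | Dimension with RoPE |
|---|---|---|---|
| $\mathbb I_{\{i\le r\}}$ | $r$ | $r$ | $r\varepsilon^{-2}\log L$ |
| $2^{1-i}$ | $\log(1/\varepsilon)$ | $\log(1/\varepsilon)$ | $\varepsilon^{-2}\log L$ |
| $i^{-s}$, $s\ne\frac14,\frac12$ | $\varepsilon^{-1/(2s)}$ | $\varepsilon^{-1/s}$ | $\varepsilon^{-\max\{2,1/s\}}+\varepsilon^{-\max\{2,1/(2s)\}}\log L$ |

### 4.2 Projection after Rotation

**Proposition 4.3.** *For each teacher in Corollary 4.2, there is $S\in\mathbb R^{m\times d_H}$ with $m\le C\varepsilon^{-2}(r+\log L)$ such that*
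$$\|(SR^{-l}W_Q)^\top(SR^{-j}W_K)-B(l-j)\|\le\varepsilon\qquad(l,j\in[L]).$$

This is a standard use of subspace embeddings [7]. Combined with Corollary 4.2, it shows that projecting after rotation can save a factor of order $\min\{r,\log L\}$ in the dimension of the inner product. Learning new frequencies, or replacing the rotation by an arbitrary matrix, improves only constants in the worst case.

## 5 Conclusion and Limitations

For every singular-value profile, (2) is the optimal worst-case head dimension under RoPE, up to constants in dimension and accuracy.

The two theorems match for $L\ge CN_0^2$, and we do not determine the sharp logarithm for all shorter contexts. The constants are not intended for numerical use at $d_H=128$, and the upper bound is an existence result. Our error is uniform over tokens and lags, so averaged errors or particular data may permit more compression. Finally, the lower bound concerns head dimension and does not restrict methods that cache a low-rank key and reconstruct it before rotation.

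# Appendix

## A Related Works

**Compression under RoPE.** The closest estimate is (1), from [1]. RAP [4] and RACE [5] prune whole frequency pairs. RAP gives a second-order estimate of the loss. RACE characterizes the coordinate selections compatible with rotation, and uses approximate matrix multiplication as motivation. We know of no earlier matching bounds for students with free frequencies.

**Rank bounds and sketching.** Alon's theorem [9], applied to a single-lag teacher, gives a lower bound of order $\log L/(\varepsilon^2\log(1/\varepsilon))$ for long contexts. Theorem 3.1 removes the factor $\log(1/\varepsilon)$ for our students and multiplies the bound by $r$. Cohen, Nelson and Woodruff [8] sparsify a single matrix product in terms of stable rank, whereas we must preserve $L$ products at once. For flat spectra, the upper bound in Corollary 4.2 also follows from standard matrix sampling.

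**Trigonometric approximation.** DeVore and Temlyakov [10] proved the scalar upper bound underlying the rate $\varepsilon^{-2}\log L$. Inequality (3) below is a finite-group version of a lacunary inequality of Kashin and Temlyakov [11]. Deriving sparse-approximation lower bounds from entropy is also an established method; see [12, Section 3].

**Sparsification.** We use the reweighting scheme of Reis and Rothvoss [14] and a pigeonhole argument in the style of Spencer [15]. The Frobenius condition in Lemma B.3 involves the covariance parameter of [16].

## B Lemmas Used in Proofs

We use three published inequalities.

- **Convex concentration [17].** If $\phi:\mathbb R^n\to\mathbb R$ is convex and $1$-Lipschitz, and $y$ is uniform on $\{\pm1\}^n$, then $\Pr(|\phi(y)-\mathbb E\phi(y)|\ge t)\le Ce^{-ct^2}$.
- **Matrix Khintchine [18].** For symmetric $H_k$, independent standard Gaussians $g_k$ and even $p$, we have $\mathbb E\operatorname{tr}(\sum g_kH_k)^p\le p^{p/2}\operatorname{tr}(\sum H_k^2)^{p/2}$.
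- **Rank-one signing [13, Corollary 1.6].** For complex vectors $z_k$, some signs satisfy $\|\sum\pm z_kz_k^*\|\le4\|\sum(z_kz_k^*)^2\|^{1/2}$.

The first lemma supplies the function used in one singular direction. On $\mathbb Z_M\times\mathbb Z_{3^k}\times\mathbb Z_{2^k}$, define the norm
$$\|f\|_*=\max_v\,\mathbb E_t\max_u|f(t,u,v)|.$$
It satisfies $\|f\|_*\le\|f\|_\infty$ and $\|f\|_*\le6^{k/2}\|f\|_2$.

**Lemma B.1.** *There are absolute constants $c_1,k_0>0$ with the following property. For all $k\ge k_0$ and $M\ge1$, one can choose $\xi_{j\nu}\in\mathbb Z_{2^k}$ so that*
$$F(t,u,v)=\frac1{kM}\sum_{j=1}^k\sum_{\nu\in\mathbb Z_M}e\Big(\frac{\nu t}M+\frac u{3^j}+\frac{\xi_{j\nu}v}{2^k}\Big)$$
*satisfies $\|F-h\|_*>M^{-1/2}/32$ for every linear combination $h$ of at most $c_1kM$ characters.*

*Proof.* For $z\in\mathbb C^{k\times M}$, put
$$\Phi(z)=\sum_j\mathbb E_t\Big|\sum_\nu z_{j\nu}e(\nu t/M)\Big|.$$
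Parseval's identity gives $\Phi(z)\le\sqrt k\,\|z\|_F$.

Given complex numbers $w_1,\dots,w_k$, choose the ternary digits of $u$ from the lowest upward. The $j$-th digit multiplies $e(u/3^j)$ by any chosen cube root of unity and leaves the earlier terms unchanged. We can thus arrange $\operatorname{Re}(w_je(u/3^j))\ge|w_j|/2$ for all $j$. Consequently,
$$\tfrac12\Phi(z)\le\mathbb E_t\max_u\Big|\sum_{j,\nu}z_{j\nu}e(\nu t/M+u/3^j)\Big|\le\Phi(z). \tag{3}$$
In particular, $\|F\|_*\le M^{-1/2}$ for every choice of $\xi$.

Choose the $\xi_{j\nu}$ independently and uniformly, and fix any function $h$. For $s\in[k]$, let $E_s$ be the event
$$\mathbb E_t\max_u|(F-h)(t,u,2^{k-s})|\le M^{-1/2}/16.$$
It depends only on the $s$ lowest binary digits of the $\xi_{j\nu}$. Condition on the $s-1$ lowest digits. Then $e(\xi_{j\nu}/2^s)=\zeta_{j\nu}y_{j\nu}$, where the $\zeta_{j\nu}$ are fixed and unimodular and the $y_{j\nu}$ are independent uniform signs.

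Suppose $E_s$ holds for some sign array $y'$. By (3), every $y$ for which it holds satisfies
$$\Phi(\zeta(y-y'))\le k\sqrt M/4,$$
where products are entrywise. The left side is convex and $\sqrt k$-Lipschitz in $y$. By symmetry and the triangle inequality, its mean is at least $\mathbb E\Phi(\zeta y)$.

A randomly signed sum of $M$ unimodular numbers has second absolute moment $M$ and fourth absolute moment at most $3M^2$. Hölder's inequality therefore gives $\mathbb E\Phi(\zeta y)\ge k\sqrt{M/3}$. By convex concentration, the conditional probability of $E_s$ is at most $e^{-c_2kM}$ for $k\ge k_0$, with $c_2$ absolute. Multiplying over $s$ gives
$$\Pr\big(\|F-h\|_*\le M^{-1/2}/16\big)\le e^{-c_2k^2M}. \tag{4}$$

Let $n=\lfloor c_1kM\rfloor$. In the span of any $n$ characters, the $\|\cdot\|_*$-ball of radius $2M^{-1/2}$ has an $M^{-1/2}/32$-net of size at most $129^{2n}$, by volume comparison. The union of these nets has size at most
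$$\binom{6^kM}{n}129^{2n}\le\big(129^2e\,6^k/c_1\big)^{c_1kM}<e^{c_2k^2M}$$
if $c_1$ is small enough. By (4), some $F$ is farther than $M^{-1/2}/16$ from every net point. Any approximant within $M^{-1/2}/32$ of this $F$ would lie in one of the balls, which gives a contradiction. ∎

The next lemma moves the frequencies of a student onto a common grid.

**Lemma B.2.** *Let $\mathcal V$ be a space of complex sequences on $\{0,1,\dots\}$, of dimension at most $m$, that is closed under $g\mapsto g(\cdot+1)$. Let $f_i$ be $P$-periodic, and let $\hat f_i\in\mathcal V$ satisfy $|f_i-\hat f_i|\le\eta$ on $[0,(J+1)P)$ for an integer $J\ge1$. Then there is one set $\mathcal S$ of at most $2m$ characters of $\mathbb Z_P$ such that, for all $i$,*
$$f_i=h_i+\rho_i+\rho_i',\qquad h_i\in\operatorname{span}\mathcal S,\quad\|\rho_i\|_\infty\le\eta,\quad\|\rho_i'\|_2\le3\eta/J.$$

*Proof.* Put $g_i(\tau)=J^{-1}\sum_{a=0}^{J-1}\hat f_i(\tau+aP)$, which lies in $\mathcal V$. For $0\le\tau<P$, we have $|g_i(\tau)-f_i(\tau)|\le\eta$ and
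$$|g_i(\tau+P)-g_i(\tau)|=J^{-1}|\hat f_i(\tau+JP)-\hat f_i(\tau)|\le2\eta/J.$$

Let $p_i=\sum_\chi c_{i\chi}\chi$ be the periodic extension of $g_i|_{[0,P)}$. Let $\Pi$ be the orthogonal projection of $L^2(\mathbb Z_P)$ onto the restrictions of $\mathcal V$ to $[0,P)$. For $0\le s<P$, the shift $p_i(\cdot+s)$ is within $2\eta/J$ of $g_i(\cdot+s)$ on $[0,P)$. Averaging over $s$ gives
$$\sum_\chi|c_{i\chi}|^2\|(I-\Pi)\chi\|_2^2=\mathbb E_s\|(I-\Pi)p_i(\cdot+s)\|_2^2\le4\eta^2/J^2.$$

Take $\mathcal S=\{\chi:\|\Pi\chi\|_2^2\ge1/2\}$. Since $\sum_\chi\|\Pi\chi\|_2^2\le m$, we have $|\mathcal S|\le2m$. Also $\sum_{\chi\notin\mathcal S}|c_{i\chi}|^2\le8\eta^2/J^2$. Set $h_i=\sum_{\chi\in\mathcal S}c_{i\chi}\chi$, $\rho_i=f_i-p_i$ and $\rho_i'=p_i-h_i$. ∎

For the upper bound we need a Gaussian estimate in which one variance term carries no logarithm.

**Lemma B.3.** *Call a real Gaussian series $X=\sum_kg_kA_k$ with $d$ rows $(s,t)$-admissible if*
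$$\Big\|\sum A_kA_k^\top\Big\|\le s^2,\qquad\Big\|\sum A_k^\top A_k\Big\|\le t^2,\qquad\Big\|\sum x_kA_k\Big\|_F\le t\|x\|\ \text{ for all }x.$$
*For any $J$ such series, possibly dependent and with at most $d$ rows each,*
$$\mathbb E\max_j\|X_j\|\le C\big(s+t\sqrt{\log(2Jd)}\big).$$

*Proof.* Assume $t>0$ and fix an even $p$. For random $d\times d$ matrices, write $\|Z\|_{(p)}=(d^{-1}\mathbb E\operatorname{tr}|Z|^p)^{1/p}$. Let $\Theta$ be the supremum of $\|XX^\top\|_{(p)}$ over all admissible series with $d$ rows and any number of columns. Minkowski's inequality, applied to $\|X\|_F^2$, gives $\Theta\le2pds^2<\infty$.

Given an admissible $X$ with $n$ terms, consider $X'=[A_1X^\top,\dots,A_nX^\top]$. Its coefficients are $A_k'=[A_1A_k^\top,\dots,A_nA_k^\top]$. We claim that $X'/t$ is admissible. First,
$$\sum_kA_k'A_k'^\top=\sum_lA_l\Big(\sum_kA_k^\top A_k\Big)A_l^\top\preceq t^2s^2I.$$
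Second, for vectors $y_l,z_k\in\mathbb R^d$,
$$\sum_{k,l}z_k^\top A_lA_k^\top y_l=\sum_{i,i',j}\Big(\sum_kz_k(i)A_k(i',j)\Big)\Big(\sum_ly_l(i')A_l(i,j)\Big)\le t^2\|z\|\|y\|,$$
by Cauchy–Schwarz and the Frobenius condition. Thus $\|\sum A_k'^\top A_k'\|\le t^4$. Third, with $T=\sum x_kA_k$,
$$\Big\|\sum x_kA_k'\Big\|_F^2=\sum_l\|A_lT^\top\|_F^2\le t^2\|T\|_F^2\le t^4\|x\|^2.$$
This proves the claim.

Let $\tilde X=\sum\tilde g_lA_l$ be an independent copy of $X$. By rotation invariance, $XX^\top-\tilde X\tilde X^\top$ has the law of $\sum\tilde g_lH_l$, where $H_l=A_lX^\top+XA_l^\top$. The inequality $(T+T^\top)^2\preceq2TT^\top+2T^\top T$ for square matrices gives
$$\sum H_l^2\preceq2X'X'^\top+2t^2XX^\top.$$
Jensen's inequality and matrix Khintchine, applied conditionally on $X$, now yield
$$\|XX^\top-\mathbb EXX^\top\|_{(p)}^2\le p\Big\|\sum H_l^2\Big\|_{(p)}\le4pt^2\Theta.$$
Hence $\Theta\le s^2+2t\sqrt{p\Theta}$, and so $\sqrt\Theta\le s+2t\sqrt p$. Finally, $\mathbb E\max_j\|X_j\|\le(Jd)^{1/(2p)}\sqrt\Theta$. Take $p=2\lceil\log(2Jd)\rceil$. ∎

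The last lemma finds two distant sign vectors with nearly equal matrix sums.

**Lemma B.4.** *Let $Z_1,\dots,Z_n$, with $n\ge5$, be real two-column matrices satisfying $\sum Z_kZ_k^\top\preceq4I$ and $\|Z_k\|_F\le\delta$. Every $\mathcal Y\subset\{\pm1\}^n$ of size at least $2^{n-1}$ contains $y,y'$ that differ in more than $n/16$ coordinates and satisfy*
$$\Big\|\sum(y_k-y_k')Z_kZ_k^\top\Big\|\le720\delta.$$

*Proof.* The vectors $z_k=Z_k(1,\mathrm i)^\top$ satisfy $\operatorname{Re}z_kz_k^*=Z_kZ_k^\top$ and $z_kz_k^*\preceq2Z_kZ_k^\top$. Write $\Sigma_T=\sum_{k\in T}Z_kZ_k^\top$. Apply rank-one signing on $T$ and keep the smaller sign class $T'$. Then $|T'|\le|T|/2$ and $\|\Sigma_T-2\Sigma_{T'}\|\le12\delta$. Four iterations give $T''\subset T$ with $|T''|\le|T|/16$ and $\|\Sigma_T-16\Sigma_{T''}\|\le180\delta$.

Apply this to both sign classes of $y$. We obtain $\phi(y)\in\{0,\pm1\}^n$, with at most $n/16$ nonzero entries, such that
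$$\Big\|\sum(y_k-16\phi_k(y))Z_kZ_k^\top\Big\|\le360\delta.$$
Since $\sum_{j\le n/16}\binom nj\le2^{0.34n}$, the map $\phi$ takes at most $2^{0.41n}$ values. Some fibre in $\mathcal Y$ therefore has at least $2^{0.59n-1}>2^{0.34n}$ elements. It cannot lie in a Hamming ball of radius $n/16$, so it contains the required pair. ∎

## C Proofs for Section 3

For Theorem 3.1, we construct one teacher for each term and use the teacher that gives the larger bound.

### C.1 The Term $N_0$

Let $r=\#\{i:\alpha_1\beta_i>\varepsilon\}$ and $N=\sum_{i\le r}(\alpha_1\beta_i/\varepsilon)^2$. Transposition exchanges the two profiles, so we may assume $N\ge N_0/2$. Put $n=\lceil N\rceil\ge r$. The hypothesis on $L$ gives $L\ge3n$.

Let $R$ be the cyclic shift $\mathbf e_j\mapsto\mathbf e_{j+1}$ on $\mathbb R^{2L+1}$, extended by one fixed coordinate. In a suitable orthonormal basis it is a block rotation. Give $W_Q$ the first column $\alpha_1\mathbf e_0$, and give $W_K$ the columns $\beta_i\mathbf e_{-n-i}$ for $i\le r$. All other columns are zero. Then
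$$B_{1i}(\tau)=\alpha_1\beta_i\,\mathbb I_{\{\tau=n+i\}}\qquad(i\le r,\ 0\le\tau<L).$$

For a student with $\mathcal E_L\le\varepsilon/2$, define
$$T_i(s,t)=\hat B_{1i}(n+i+s-t)/(\alpha_1\beta_i),\qquad s,t\in[n].$$
The factorization $\hat R^{n+i+s-t}=\hat R^{i+s}\hat R^{n-t}$ shows that $\operatorname{rank}T_i\le m$. Also $\operatorname{tr}T_i\ge n/2$. Every lag involved is below $3n$ and occurs at most $n$ times in each $T_i$. Therefore
$$\sum_{i\le r}(\alpha_1\beta_i)^2\|T_i-I\|_F^2\le3n^2\varepsilon^2/4.$$
Some $i$ has $\|T_i-I\|_F^2\le n^2/N$. Since $n\le n^2/N$, it follows that $\|T_i\|_F^2\le4n^2/N$. Thus
$$m\ge\frac{(\operatorname{tr}T_i)^2}{\|T_i\|_F^2}\ge\frac N{16}\ge\frac{N_0}{32}.$$

### C.2 The Term $N_1\log(L/N_1)$

**Parameters.** Let $\gamma_i=\alpha_i\beta_i$, and now let $r=\#\{i:\gamma_i>\varepsilon\}$. For $i\le r$, let $M_i\ge1$ be the largest power of $5$ not exceeding $(\gamma_i/\varepsilon)^2$. Then $N_1/5\le\sum M_i\le N_1$. Let $M$ be the least power of $5$ with $M\ge5\sum M_i$, so that $M\le25N_1$.

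Let $k$ be the largest integer with $50N_1\cdot18^k\le L$. The hypothesis on $L$ gives $k\ge k_0$ and $k\ge c\log(L/N_1)$. Put $P=6^kM$ and $J=3^k$, so that $(J+1)P\le L$. By the Chinese remainder theorem, identify $\tau\in\mathbb Z_P$ with its residues $(t,u,v)\in\mathbb Z_M\times\mathbb Z_{3^k}\times\mathbb Z_{2^k}$.

**Teacher.** Choose pairwise disjoint cosets
$$\Gamma_i=\nu_i+(M/M_i)\mathbb Z_M\subset1+5\mathbb Z_M.$$
They can be chosen in order of decreasing size. At each step, the occupied set is a union of cosets of the current subgroup and has fewer than $M/5$ elements.

Let $F_i$ be given by Lemma B.1 with parameters $k$ and $M_i$, and set
$$G_i(\tau)=e(\nu_it/M)\,F_i(t\bmod M_i,u,v).$$
This is an average of $kM_i$ characters $e(\omega\tau)$. Give the teacher one rotation block of angle $2\pi\omega$ for each of them. Let $w_i$ be the unit vector with entry $(kM_i)^{-1/2}$ in the first coordinate of each block belonging to $G_i$.

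Take $\alpha_iw_i$ and $\beta_iw_i$ as the $i$-th columns of $W_Q$ and $W_K$, with zero columns for $i>r$. The $w_i$ have disjoint supports, so the teacher belongs to $\mathcal T(\alpha,\beta)$. Its diagonal entries are
$$f_i:=B_{ii}=\gamma_i\operatorname{Re}G_i.$$

**Student.** Suppose $\mathcal E_L\le\eta:=\varepsilon/256$. By Cayley–Hamilton, all entries of $\hat B$ satisfy one monic linear recurrence of order $m$. Its solution space is shift-invariant and has dimension $m$. Lemma B.2 gives a set $\mathcal S$ and decompositions $f_i=h_i+\rho_i+\rho_i'$.

Define
$$(\mathcal P_if)(t,u,v)=\mathbb E_{s\in M_i\mathbb Z_M}\ e(-\nu_i(t+s)/M)\,f(t+s,u,v).$$
The result depends on $t$ only modulo $M_i$, and $\mathcal P_i$ is a contraction in both $L^\infty$ and $L^2$. It maps each character whose $t$-frequency lies in $\Gamma_i$ to a character, and annihilates all others.

The $t$-frequencies of $\overline{G_i}$ are congruent to $4$ modulo $5$, so $\mathcal P_if_i=\gamma_iF_i/2$. Hence
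$$\Big\|F_i-\frac2{\gamma_i}\mathcal P_ih_i\Big\|_*\le\frac2{\gamma_i}\Big(\eta+6^{k/2}\,\frac{3\eta}{3^k}\Big)\le\frac{\varepsilon}{32\gamma_i}\le\frac{M_i^{-1/2}}{32}.$$
By Lemma B.1, $\mathcal S$ contains more than $c_1kM_i$ characters with $t$-frequency in $\Gamma_i$. Since the cosets are disjoint,
$$2m\ge|\mathcal S|\ge c_1k\sum_iM_i\ge cN_1\log(L/N_1).$$
This completes the proof of Theorem 3.1. ∎

### C.3 Proof of Example II

Keeping $m/2$ of the cosines gives error $1-m/128$.

For the converse, note that $b=2^5\cdot5^6$. A root of $x^{64}-b$ has $2$-adic valuation $5/64$, so this polynomial is irreducible over $\mathbb Q$. Since $\pi$ is transcendental, the angles $\theta_k=b^{-k/64}$ are linearly independent in the rational vector space $\mathbb R/\pi\mathbb Q$. The student's angles span a subspace of dimension at most $m/2$. Choose a set $I$ of $64-m/2$ indices whose angles remain independent modulo that subspace.

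Let $\mathcal K_n(x)=\sum_{|j|<n}(1-|j|/n)e^{\mathrm ijx}\ge0$ be the Fejér kernel, and put
$$\mu_+(\tau)=\prod_{k\in I}\mathcal K_n(\theta_k\tau),\qquad\mu_-(\tau)=\prod_{k\in I}\mathcal K_n(\theta_k\tau+\pi).$$
Both have limiting mean one over $\tau\ge0$. By independence, $\mu_+-\mu_-$ has mean zero against $\hat B$, and against $\cos(\theta_k\tau)$ for $k\notin I$. For $k\in I$, its mean against $\cos(\theta_k\tau)$ is $2(1-1/n)$. Therefore
$$2\sup_\tau|B(\tau)-\hat B(\tau)|\ge2(1-1/n)|I|/64.$$
Let $n\to\infty$. ∎

## D Proofs for Section 4

### D.1 Sparsifying Frequency Pairs

In this subsection, $\alpha,\beta$ are nonnegative, nonincreasing sequences of length $d$ with $\alpha_1\beta_1>0$. Put $\lambda=\log(2dL)$. For $U_k,V_k\in\mathbb R^{d\times2}$, with rows $U_{k,i}$ and $V_{k,i}$, define
$$Z_k=\begin{pmatrix}U_k\\V_k\end{pmatrix},\qquad A_k(\tau)=\operatorname{diag}(\alpha)\,U_kR_k^\tau V_k^\top\operatorname{diag}(\beta),$$
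$$q_k=\sum_i\Big[\alpha_i^2(\beta_1^2+\lambda\beta_i^2)\|U_{k,i}\|^2+\beta_i^2(\alpha_1^2+\lambda\alpha_i^2)\|V_{k,i}\|^2\Big].$$

**Lemma D.1.** *If $\sum Z_kZ_k^\top\preceq4I$ and $q_k\le\rho^2$ for all $k$, then*
$$\mathbb E\max_{0\le\tau<L}\Big\|\sum g_kA_k(\tau)\Big\|\le C\rho.$$

*Proof.* Ignore rows with $\alpha_i=0$ and columns with $\beta_j=0$. Call a rectangle $I\times J$ *$\ell$-small* if
$$\alpha_i\le2^{-\ell}\alpha_1\quad\text{and}\quad\beta_j\le2^{1-\ell}\beta_i\qquad(i\in I,\ j\in J).$$
For such a rectangle, let $\tilde U_k$ consist of the rows in $I$ of $\operatorname{diag}(\alpha)U_k$. Let $\tilde V_k$ consist of the rows in $J$ of $\operatorname{diag}(\beta)V_k$. Then
$$\Big\|\sum\tilde U_k\tilde U_k^\top\Big\|\le4\max_I\alpha_i^2,\qquad\|\tilde V_k\|_F\le\frac\rho{\alpha_1},$$
$$\Big\|\sum\tilde V_k\tilde V_k^\top\Big\|\le4\max_J\beta_j^2,\qquad\|\tilde U_k\|_F\le\frac\rho{\sqrt\lambda\,\min_I\beta_i}.$$

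Consider the series $\sum g_k\tilde U_kR_k^\tau\tilde V_k^\top$. The first line gives the first condition of Lemma B.3 with $s=2^{1-\ell}\rho$. The second line gives the other two conditions with $t=2^{2-\ell}\rho/\sqrt\lambda$. For the Frobenius condition, write the sum as $[x_k\tilde U_kR_k^\tau]_k\,[\tilde V_k]_k^\top$. Thus the expected maximum norm, over $L$ lags and at most $d$ such rectangles, is at most $C2^{-\ell}\rho$.

We now partition the entries. Let $a_i=\lfloor\log_2(\alpha_1/\alpha_i)\rfloor$ and $b_i=\lfloor\log_2(\beta_1/\beta_i)\rfloor$, allowing the value $\infty$. Put $\kappa(a)=\max\{b_i:a_i\le a\}$, so that $\kappa(a_i)\ge b_i$.

Give each entry $(i,j)$ with $b_j\ge\kappa(a_i)$ the label $\ell=\min\{a_i,\,b_j-\kappa(a_i)\}$. The entries with label $\ell$ form the rectangle
$$\{i:a_i=\ell\}\times\{j:b_j\ge\kappa(\ell)+\ell\},$$
together with the rectangles
$$\{i:a_i>\ell,\ \kappa(a_i)=b-\ell\}\times\{j:b_j=b\},\qquad b=0,1,\dots$$
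All are $\ell$-small. The rectangles in the second family have pairwise disjoint rows and columns, so the norm of their sum is their maximum norm. Summing over $\ell$ bounds the contribution of all labelled entries by $C\rho$. The only property of $\kappa$ used here was $\kappa(a_i)\ge b_i$.

The remaining entries are exactly those with $a_i\ge\kappa'(b_j)$, where $\kappa'(b)=\min\{a_i:b_i>b\}$ and $\min\emptyset=\infty$. Monotonicity of the profiles gives $\kappa'(b_j)\ge a_j$. The same argument therefore applies to the transpose. ∎

**Lemma D.2.** *Suppose $\sum Z_kZ_k^\top\preceq2I$, and let*
$$N=d+\varepsilon^{-2}\sum_i(\alpha_i^2\beta_1^2+\alpha_1^2\beta_i^2+\lambda\alpha_i^2\beta_i^2).$$
*There are weights $w_k\ge0$, at most $CN$ of them nonzero, such that $\|\sum(w_k-1)A_k(\tau)\|\le\varepsilon$ for $0\le\tau<L$.*

*Proof.* Let $\pi_k=\|Z_k\|_F^2+q_k/\varepsilon^2$. This equals $\operatorname{tr}(\Delta Z_kZ_k^\top)$ for a fixed nonnegative diagonal matrix $\Delta$ of trace at most $2N$. Start with $w_k=1$. We maintain
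$$\sum w_kZ_kZ_k^\top\preceq4I, \tag{5}$$
which implies $\sum w_k\pi_k\le8N$.

Suppose the support of $w$ has size $n>C_1N$, where $C_1$ is a large absolute constant. At least $n/2$ of its indices satisfy $w_k\pi_k\le\delta^2:=16N/n$. On these indices, apply Lemma D.1 to $\sqrt{w_k}Z_k$ with $\rho=\varepsilon\delta$.

Expected norms of random signed sums are at most $\sqrt{\pi/2}$ times their Gaussian counterparts. By Markov's inequality, at least half of the sign vectors $y$ on these indices satisfy
$$\max_\tau\Big\|\sum y_kw_kA_k(\tau)\Big\|\le C\varepsilon\delta.$$
Choose $y,y'$ among them by Lemma B.4, and put $x=(y-y')/2$, extended by zero. After possibly negating $x$, at least $n/64$ of its entries equal $-1$. Replace $w_k$ by $w_k(1+x_k)$.

The new support has size at most $63n/64$. The matrix in (5) changes by at most $C\delta$, and each $\sum w_kA_k(\tau)$ changes by at most $C\varepsilon\delta$.

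Repeat until the support has size at most $C_1N$. The support sizes decrease geometrically, so the values of $\delta$ in any sequence of steps sum to at most $C/\sqrt{C_1}$. For large $C_1$, induction preserves (5), and the total error is at most $\varepsilon$. ∎

### D.2 Proof of Theorem 4.1

Change the query and key input bases by the right singular vectors of $W_Q$ and $W_K$. These orthogonal changes preserve the error and can be undone in the student. We then have
$$B(\tau)=\operatorname{diag}(\alpha)\,UR^\tau V^\top\operatorname{diag}(\beta),\qquad\|U\|,\|V\|\le1.$$
Splitting $U$ and $V$ into pairs of columns gives $\sum Z_kZ_k^\top\preceq2I$.

Let $r$, $r_Q$ and $r_K$ count the indices for which $\alpha_i\beta_i$, $\alpha_i\beta_1$ and $\alpha_1\beta_i$, respectively, exceed $\varepsilon$. Then $r\le r_Q,r_K\le N_0$. At every lag, each of the blocks
$$\{i>r\}\times\{j>r\},\qquad\{i\le r\}\times\{j>r_K\},\qquad\{i>r_Q\}\times\{j\le r\}$$
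has norm at most $\varepsilon$. Discard these three blocks.

Apply Lemma D.2 to the block $[r]\times[r_K]$, with $d=r_K$ and profiles $\alpha_i\mathbb I_{\{i\le r\}}$ and $\beta_i$. Its parameter satisfies
$$N\le2N_0+N_1\log(2N_0L).$$
The resulting weighted sum is a rotary head of dimension at most $CN$, and it approximates the block within $\varepsilon$.

Do the same for $[r_Q]\times[r]$ with the roles of the profiles exchanged. Set the first $r$ rows of this second approximation to zero, which only modifies its query matrix.

Concatenating the two heads adds their interaction matrices. The total error is at most $5\varepsilon$, the dimension is as claimed, and every frequency comes from the teacher. ∎

### D.3 Proof of Proposition 4.3

For each pair $(l,j)$, the columns of $R^{-l}W_Q$ and $R^{-j}W_K$ span a space of dimension at most $2r$. Let $S$ have independent $\mathcal N(0,1/m)$ entries. By [19], its singular values on this space lie within $(\sqrt{2r}+t)/\sqrt m$ of one, except with probability at most $2e^{-t^2/2}$.

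Take $t^2=2\log(4L^2)$ and $m=\lceil C\varepsilon^{-2}(r+\log L)\rceil$. With positive probability, $S$ preserves the inner products of unit vectors within $\varepsilon$ on all $L^2$ spaces. The claim follows from $\|W_Q\|,\|W_K\|\le1$ and $(R^{-l}W_Q)^\top R^{-j}W_K=B(l-j)$. ∎
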